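\documentclass[onecolumn,a4paper]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{property}{Property}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Rsw}{\mathcal{R}_{\rm sw}}
\newcommand{\Rkey}{\mathcal{R}_{\rm key}}

\begin{document}
\title{Distributed Encryption of Memoryless Quantum Sources
with Correlated Keys: Net Rate Region, Optimal Leakage
and Strong Converse}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study separate encryption of a memoryless quantum source by $m$
terminals, each of which sends one public ciphertext to a common sink.
Sources and keys are described together by an arbitrary
finite-dimensional mixed state. The adversary may have side
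information, provided that the sink can use it too. For vanishing error
we determine the exact trade-off between the net qubit rates (qubits
sent minus ebits gained) and the leakage rate, measured by conditional
mutual information. Leakage rate zero is attainable if and only if a
Slepian--Wolf region meets a key region, both given by von Neumann
conditional entropies. This condition is the same for every error bound
below one. It remains necessary when the ciphertexts have unlimited size
and the sink only needs a part of the data that retains all the mutual
information with the secret. For a source whose purifying system is the
secret, with classical keys that are independent of the source, known to
the sink and unknown to the adversary, the condition is
$2H(X_S|X_{S^c})\le H(K_S)$ for every set $S$ of terminals.
\end{abstract}

\section{Introduction}

Oohama and Santoso \cite{OS} considered two terminals that encrypt
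correlated classical sources with correlated keys. For a class of
ciphers with a prescribed structure, they showed that the reliable and
secure rates are the intersection of the Slepian--Wolf region with a
region determined by the key entropies, and they proved a strong
converse. The direct part is the post-encryption compression scheme of
\cite{SO}. Later work of these authors adopts the ordinary mutual
information criterion \cite{OS25,OS26}.

We ask for the corresponding law when sources, keys and ciphertexts may
be quantum. The classical argument meets three obstacles. First, the
optimal qubit rates for distributed quantum compression are not known in
general, and their sum can exceed the joint entropy \cite{ADHW,AHS}.
Second, the usual converse step of revealing the other terminals'
plaintexts to the adversary leads to a bound that is false for quantum
sources. Third, a strong converse under a mutual information constraint
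is classically proved with information densities, which have no direct
counterpart for noncommuting states.

Our model has a finite-dimensional memoryless state, one ciphertext per
terminal, and arbitrary encoders. Any side information of the adversary
is also available to the sink. In this model we prove the following.
\begin{itemize}
\item[a)] For every mixed state and any number of terminals, a
single-letter formula gives the least leakage rate at given net qubit
rates and vanishing error (Theorem~\ref{th:main}). The keys may be
entangled, and they may be correlated with the sources.
\item[b)] With error at most $\delta<1$, the leakage rate is at least
$1-\delta$ times this optimum (Theorem~\ref{th:conv}). Hence the region
of zero leakage rate does not depend on $\delta$.
\item[c)] The resulting feasibility condition is necessary even with
unlimited communication and a sink that recovers only a sufficient part
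of the data (Theorem~\ref{th:plain}). If the condition holds strictly,
error and leakage can both be made exponentially small.
\item[d)] Maximizing the leakage over all plaintext states, which costs
no key in the classical setting of \cite{OS}, can require strictly more
key for a quantum source (Remark~\ref{rem:max}).
\end{itemize}
Part a) concerns net rates. We do not solve the open problem of
minimizing the gross number of qubits.

The closest quantum results concern one sender or independent classical
messages. They are the quantum one-time pad \cite{AMTW}, the cost of
erasing correlations \cite{GPW}, one-time pads with a mixed state as key
\cite{SW,SWW}, and Wakakuwa's multiple-access one-time pad \cite{Wak}.
The entropic formulas of these works for the key cost or the message
rates are special cases of our condition. To our knowledge, only weak
converses were available for \cite{SWW,Wak}. Adversaries holding a
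system that the sink cannot use \cite{BO} are in general outside our
model. Related classical conditions appear in secure computing
\cite{TNG} and distributed secret sharing \cite{Chou}.

Our encoder is the random subsystem encoder of \cite{ADHW}, and the net
rate is the cost used in state merging \cite{HOW}. We analyze the encoder
with the multiparty decoupling method of \cite{CW,CGB}. Matching a
reliability region to a secrecy region through submodularity also occurs
in \cite{Wak,Chou}. The converses rest on Lemma~\ref{lem:key}. It uses
tests with bounded partial trace, as in \cite{DKFRR}, and a standard
application of the Golden--Thompson inequality, as in \cite{FL}.

\section{Secure Quantum Source Coding Problem}

\subsection{Preliminaries}

\noindent\textit{Notation:}
All systems are finite-dimensional, $|X|$ is the dimension of $X$, and
logarithms have base 2. The symbols $H$ and $I$ denote von Neumann
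entropy and mutual information, and
$F(\alpha,\beta)=\|\sqrt\alpha\sqrt\beta\|_1^2$. A \emph{test} is an
operator $G$ with $0\le G\le\one$. Tensor factors $\one$ are often
omitted. We write $\pi$ for a maximally mixed state and $\phi$ for a
maximally entangled state. For $S\subseteq[m]=\{1,\dots,m\}$ we put
$A_S=(A_i)_{i\in S}$, $A=A_{[m]}$ and $r(S)=\sum_{i\in S}r_i$.
Inequalities between vectors are componentwise. Strong subadditivity,
Uhlmann's theorem, the gentle measurement lemma and the
Fannes--Audenaert inequality are used in their textbook forms
\cite{Wilde}.

\smallskip
\noindent\textit{Sources and Keys:}
Fix a state $\rho$ on $A_1\cdots A_mBER$. The systems have the following
roles.
\begin{itemize}
\item $A_i$ is everything held by terminal $i$, that is, its source and
its key.
\item $B$ is the private system of the sink, including its keys.
\item $E$ is side information available to the adversary and to the sink.
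\item $R$ is the secret. No party can act on it.
\end{itemize}
Let $\psi$ be a purification of $\rho$ on $ABERP$. The parties start from
$\psi^{\otimes n}$. Entropies without a subscript refer to one copy of
$\psi$.

We need two consequences of typicality.
\begin{property}\label{pr:typ}
For a state $\sigma$ on $XY$ and $\gamma>0$ there is $c>0$ such that the
following hold for all large $n$, with entropies evaluated in $\sigma$.
\begin{itemize}
\item[a)] There are a projector $\Pi_Y$ on $Y^n$ and an operator
$\tilde\sigma\ge0$ with $\tr\tilde\sigma\le1$ such that
\begin{gather*}
\tr\Pi_Y\le2^{n(H(Y)+\gamma)},\qquad
\tr\Pi_Y\sigma^{\otimes n}\ge1-2^{-cn},\\
\|\tilde\sigma-\sigma^{\otimes n}\|_1\le2^{-cn},\qquad
\tilde\sigma\le2^{-n(H(XY)-\gamma)}\one\otimes\Pi_Y .
\end{gather*}
\item[b)] There is a test $G_{X|Y}$ on $X^nY^n$ such that
\[
\tr G_{X|Y}\sigma^{\otimes n}\ge1-2^{-cn},\qquad
\tr_{X^n}G_{X|Y}\le2^{n(H(X|Y)+2\gamma)}\one .
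\]
\end{itemize}
\end{property}
The proof is in Appendix~\ref{ap:typ}.

\subsection{Basic System Description}

A code of length $n$ works as follows.
\begin{enumerate}
\item \emph{Source Processing:} Terminal $i$ applies any quantum channel
$\Phi_i:A_i^n\to Q_iM_iL_i$, where $M_i$ is classical. The ciphertext is
$C_i=Q_iM_i$, and the terminal keeps $L_i$. Let $\omega$ be the global
state after this step.
\item \emph{Transmission:} The ciphertexts travel over public channels.
If they are intercepted, the adversary holds $CE^n$. If they are
delivered, the sink holds $CB^nE^n$.
\item \emph{Sink Node Processing:} The sink applies a channel
$\Psi:CB^nE^n\to A^nB^nE^n\hat L_1\cdots\hat L_m$. The goal is the state
\[
\psi_{\rm ideal}=\psi^{\otimes n}\otimes
\bigotimes_{i}\phi^{L_i\hat L_i}.
\]
\end{enumerate}
The \emph{net rate} of terminal $i$ is
$r_i^{(n)}=\frac1n(\log|Q_i|-\log|L_i|)$. It may be negative. Classical
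communication is not charged, although our direct part uses none.

Define
\[
f(S)=H(A_S|A_{S^c}BE),\qquad g(S)=H(A_S|RE),
\]
and
\[
\Rsw=\{r\in\mathbb R^m:r(S)\ge f(S)\ \forall S\},\qquad
\Rkey=\{r\in\mathbb R^m:r(S)\le g(S)\ \forall S\}.
\]
Suppose that $A_i=X_iK_i$ is classical, the keys are independent of the
sources, $R$ is a copy of $X$, $B$ is a copy of $K$, and $E$ is trivial.
Then $f(S)=H(X_S|X_{S^c})$ and $g(S)=H(K_S)$, which are the bounds
defining the two regions of \cite{OS}. In general we put
\begin{align}
\Lambda(r)&=\max_{T\subseteq S\subseteq[m]}
 \bigl[f(S)-g(T)-r(S\setminus T)\bigr],\notag\\
\Lambda^*&=\max_{S\subseteq[m]}[f(S)-g(S)]
 =\max_{S\subseteq[m]}\bigl[I(A_S;R|E)-I(A_S;A_{S^c}B|E)\bigr].
 \label{eq:Lstar}
\end{align}
Both are nonnegative, since $S=\emptyset$ is allowed. If all $r_i$ are
large enough, then $r\in\Rsw$ and $\Lambda(r)=\Lambda^*$.

\begin{property}\label{pr:poly}
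\begin{itemize}
\item[a)] For each $r\in\Rsw$ there are $y\le x\le r$ with $x\in\Rsw$,
$y\in\Rkey$ and $x([m])-y([m])\le\Lambda(r)$.
\item[b)] If $f(S)<g(S)$ for all nonempty $S$, then some $r$ satisfies
\begin{equation}\label{eq:strict}
f(S)<r(S)<g(S)\quad\text{for all nonempty }S.
\end{equation}
\end{itemize}
\end{property}
The proof is in Appendix~\ref{ap:poly}.

The next lemma turns a successful test into an upper bound on a
conditional entropy. Its bounds on partial traces take the place of the
column sums in the Birkhoff--von Neumann type lemma of \cite{OS}. Here
$R$, $W$ and $Y$ are arbitrary systems.

\begin{lemma}\label{lem:key}
Let $\omega$ be a state on $RWY$. Let $0<\eta\le1$, $0<a\le b$ and
$b\ge1/|R|$. Assume the following.
\begin{itemize}
\item[(i)] There is $\tilde\omega\ge0$ with $\tr\tilde\omega\le1$,
$\|\tilde\omega-\omega\|_1\le\eta$ and $\tilde\omega\le J\otimes\tau$,
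where $J\ge0$ acts on $W$ and $\tau$ is a state on $RY$.
\item[(ii)] $G$ is a test on $RWY$ with
$\tr_{RW}[J^{1/2}GJ^{1/2}]\le a\one_Y$.
\item[(iii)] $G'$ is a test on $RY$ with $\tr_RG'\le b\one_Y$ and
$\tr G'\omega\ge1-\eta$.
\end{itemize}
Then
\[
H(R|Y)_\omega\le\log\frac{3b}{\eta^2}
-(\tr G\omega-4\eta)\log\frac ba+6\eta\log|R| .
\]
\end{lemma}
The proof is in Appendix~\ref{ap:key}. The bound involves neither $|W|$
nor $|Y|$, so we never have to restrict the size of the ciphertexts.

\section{Main Results}

\subsection{Reliability and Security Criteria}

The error and the leakage of a code are
\[
p_{\rm e}=1-F(\Psi(\omega),\psi_{\rm ideal}),\qquad
\Delta^{(n)}=I(R^n;C|E^n)_\omega .
\]

\begin{definition}
Let $0\le\delta<1$. A pair $(r,\ell)\in\mathbb R^m\times\mathbb R_+$ is
\emph{$\delta$-admissible} if some sequence of codes satisfies
\[
\limsup_{n\to\infty}r_i^{(n)}\le r_i\ \ (i\in[m]),\qquad
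\limsup_{n\to\infty}p_{\rm e}\le\delta,\qquad
\limsup_{n\to\infty}\tfrac1n\Delta^{(n)}\le\ell .
\]
The \emph{reliable and secure rate set} $\mathcal R(\delta|\rho)$ consists
of all $r$ for which $(r,0)$ is $\delta$-admissible.
\end{definition}

\subsection{Strong Converse for Distributed Quantum Source Encryption}

We begin with the direct part, which is proved in
Section~\ref{sec:direct}.

\begin{theorem}\label{th:direct}
\begin{itemize}
\item[a)] If $r\in\Rsw$, then $(r,\Lambda(r))$ is $0$-admissible.
\item[b)] If $r$ satisfies \eqref{eq:strict}, there are codes with
$r^{(n)}\to r$ for which $p_{\rm e}$ and $\Delta^{(n)}$ decay
exponentially in $n$.
\end{itemize}
\end{theorem}

The converse holds for every error bound below one. It is proved in
Section~\ref{sec:conv}.

\begin{theorem}\label{th:conv}
If $0\le\delta<1$ and $(r,\ell)$ is $\delta$-admissible, then $r\in\Rsw$
and $\ell\ge(1-\delta)\Lambda(r)$.
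\end{theorem}

Together they give our main theorem.

\begin{theorem}\label{th:main}
A pair $(r,\ell)$ is $0$-admissible if and only if $r\in\Rsw$ and
$\ell\ge\Lambda(r)$. For every $0\le\delta<1$,
\[
\mathcal R(\delta|\rho)=(\Rsw\cap\Rkey)+\mathbb R_+^m .
\]
This set is nonempty if and only if
\begin{equation}\label{eq:cond}
I(A_S;R|E)\le I(A_S;A_{S^c}B|E)\quad\text{for all }S\subseteq[m].
\end{equation}
\end{theorem}

\begin{IEEEproof}
The first claim is immediate from Theorems~\ref{th:direct} and
\ref{th:conv}. They also show that
$\mathcal R(\delta|\rho)=\{r\in\Rsw:\Lambda(r)=0\}$. For such $r$,
Property~\ref{pr:poly} a) gives $x=y\le r$ in $\Rsw\cap\Rkey$. Conversely,
if $x\le r$ lies in $\Rsw\cap\Rkey$, then $r\in\Rsw$ and
$f(S)\le x(S)\le g(T)+r(S\setminus T)$ for all $T\subseteq S$. Hence
$\Lambda(r)=0$. Finally, $\Lambda(r)\ge\Lambda^*$ with equality for large
$r$, and \eqref{eq:cond} says that $\Lambda^*=0$.
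\end{IEEEproof}

So far the sink has had to recover everything coherently, including the
keys. This demand does not affect the condition \eqref{eq:cond}. Call a
channel $\mathcal N:ABE\to Z$ \emph{sufficient} if the state
$\rho^{RZ}=\mathcal N(\rho)$ satisfies $H(R|Z)=H(R|ABE)$. A
\emph{$Z$-code} consists of arbitrary channels $A_i^n\to C_i$ and
$CB^nE^n\to Z^n$. Its error is one minus the fidelity between the final
state of $R^nZ^n$ and $(\rho^{RZ})^{\otimes n}$. Its leakage is
$\Delta^{(n)}$ as before.

\begin{theorem}\label{th:plain}
Let $\mathcal N$ be sufficient and $0\le\delta<1$. Every sequence of
$Z$-codes whose errors have upper limit at most $\delta$ satisfies
\[
\liminf_{n\to\infty}\tfrac1n\Delta^{(n)}\ge(1-\delta)\Lambda^* .
\]
There are $Z$-codes with vanishing error and
$\frac1n\Delta^{(n)}\to\Lambda^*$. If \eqref{eq:cond} is strict for all
nonempty $S$, error and leakage can both decay exponentially.
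\end{theorem}

The proof is in Section~\ref{sec:conv}.

\subsection{Keys Independent of the Sources}

Let $A_i=X_iK_i$ and
$\rho=\sigma^{X_1\cdots X_mR}\otimes\kappa^{K_1\cdots K_mBE}$. Then $Z=X$
is sufficient, and Theorem~\ref{th:plain} gives the following.

\begin{corollary}\label{co:ind}
Fix $0\le\delta<1$. For such a product state, the source $X$ can be sent
with leakage $o(n)$ and asymptotic error at most $\delta$ if and only if
\begin{equation}\label{eq:ind}
I(X_S;R)-I(X_S;X_{S^c})\le I(K_S;K_{S^c}B|E)\quad\text{for all }S.
\end{equation}
\end{corollary}

If the keys are classical and $B$ is a copy of them, the right side is
$H(K_S|E)$. We list some cases.
\begin{itemize}
\item If $R$ purifies $X$, the left side is $2H(X_S|X_{S^c})$.
\item If $R$ is a classical label and each terminal receives a pure state
determined by it, the left side is $H(X_S|X_{S^c})$. These states need
not be orthogonal. Orthogonal states give the classical problem.
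\item If the $X_i$ are independent and classical, and $R$ is a copy of
$X$, then \eqref{eq:ind} reads $H(X_S)\le I(K_S;K_{S^c}B|E)$. This is
the region of \cite{Wak}, and for $m=1$ the formula of \cite{SWW,SW}.
\end{itemize}

\begin{remark}
Separate encryption needs no more key in total than centralized
encryption. Let $u(S)$ be the left side of \eqref{eq:ind}. It is
supermodular, and $u(S)\le u([m])=I(X;R)$. The function
$\bar u(S)=\max_{T\subseteq S}u(T)$ is supermodular and nondecreasing.
Hence $k_i=\bar u([i])-\bar u([i-1])\ge0$ satisfies $k(S)\ge u(S)$ and
$k([m])=I(X;R)$. Independent classical keys of entropies $k_i$, known to
the sink and with $E$ trivial, therefore satisfy \eqref{eq:ind}. Their
total entropy is the single-terminal cost $I(X;R)$ of \cite{GPW}.
\end{remark}

\begin{remark}\label{rem:max}
The scheme in \cite{OS} stays secure when the leakage is maximized over
all plaintext distributions. For quantum sources this can cost extra key.
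Take classical keys known to the sink and a trivial $E$. Let
$\overline\Delta^{(n)}$ be the supremum of $I(R';C)$ over all input states
on $X^nR'$. Fix $S$ and regard $X_{S^c}$ as side information. The sink
can run the encoders of $S^c$ itself, and
\[
I(R^n;C_S|X_{S^c}^n)\le I(R^nX_{S^c}^n;C_S)\le\overline\Delta^{(n)} .
\]
By Theorem~\ref{th:plain}, $\overline\Delta^{(n)}=o(n)$ with error bounded
away from one requires
\begin{equation}\label{eq:maxcond}
I(X_S;R|X_{S^c})\le H(K_S).
\end{equation}
Now let $X_1X_2R$ be in the state $(|000\rangle+|111\rangle)/\sqrt2$.
Condition \eqref{eq:ind} only asks for $H(K_1K_2)\ge2$, so terminal 1
needs no key at all. Condition \eqref{eq:maxcond} asks for $H(K_1)\ge1$.
With independent keys of entropies $1/2$ and $2$, the leakage
$\Delta^{(n)}$ can decay exponentially, while $\overline\Delta^{(n)}=o(n)$
is impossible.
\end{remark}

\begin{remark}
For $m=1$ the factor $1-\delta$ in Theorem~\ref{th:conv} is exact. With
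probability $\delta$ the terminal sends a fixed state and announces this
in $M_1$. Otherwise it uses the code of Theorem~\ref{th:direct}. We do not
claim that this factor is exact for $m\ge2$.
\end{remark}

\section{Proof of Theorem \ref{th:direct}}\label{sec:direct}

Each terminal scrambles its source together with its key and sends a
part of the result. The part that stays behind must be small enough to
carry no information on $RP$. The part that is sent must be small enough
to carry no information on $RE$. Both requirements are handled by the
following form of multiparty decoupling \cite{CW,CGB}, for which
Appendix~\ref{ap:dec} gives a complete proof.

\begin{lemma}\label{lem:dec}
For a state $\sigma$ on $A_1\cdots A_mV$ and $\gamma>0$ there is $c>0$
such that the following holds for all large $n$. Embed each $A_i^n$
isometrically in a space $O_iO_i'$ of dimension at least two. Apply
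independent Haar-random unitaries to these spaces and discard all $O_i'$.
Let $\sigma_n$ be the state obtained in this way from
$\sigma^{\otimes n}$. If
\[
\sum_{i\in S}\log\frac{|O_i|}{|O_i'|}\le n\bigl(H(A_S|V)_\sigma-3\gamma\bigr)
\quad\text{for all nonempty }S,
\]
then
$\mathbb E\|\sigma_n-\pi^{O}\otimes(\sigma^V)^{\otimes n}\|_1\le2^{-cn}$.
\end{lemma}

\smallskip
\noindent\textit{Description of the Procedure:}
Take $y\le x$ with $x(S)>f(S)$ and $y(S)<g(S)$ for all nonempty $S$. Fix
an integer $t$ such that $t\ge1+|x_i|+|y_i|$ and $2t\ge\log|A_i|$ for
all $i$.
\begin{enumerate}
\item Terminal $i$ embeds $A_i^n$ in $2tn$ qubits and applies a unitary
$U_i$.
\item It sends the first $tn+\lceil nx_i/2\rceil$ qubits as $Q_i$ and
keeps the others as $L_i$. Thus $r_i^{(n)}\to x_i$.
\end{enumerate}
For the analysis write $Q_i=Q_i'Q_i''$, where $Q_i'$ consists of the first
$tn+\lceil ny_i/2\rceil$ qubits.

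\smallskip
\noindent\textit{Evaluation of Reliability and Security:}
Draw the $U_i$ independently from the Haar measure and apply
Lemma~\ref{lem:dec} twice. First take $O_i=L_i$ and $V=RP$. Its hypothesis
holds for a small $\gamma$, because purity of $\psi$ gives
\[
H(A_S|RP)=-f(S)>-x(S).
\]
Then take $O_i=Q_i'$ and $V=RE$. Its hypothesis holds because
$y(S)<g(S)$. Adding the two expectations, we find one choice of the
unitaries and an exponentially small $\epsilon_n$ such that
\begin{align}
\|\omega^{LR^nP^n}-\pi^L\otimes(\psi^{RP})^{\otimes n}\|_1
 &\le\epsilon_n,\label{eq:d1}\\
\|\omega^{Q'R^nE^n}-\pi^{Q'}\otimes(\rho^{RE})^{\otimes n}\|_1
 &\le\epsilon_n.\label{eq:d2}
\end{align}
The state $\omega$ is pure, and the sink holds all systems other than
$LR^nP^n$. The product state in \eqref{eq:d1} is a marginal of
$\psi_{\rm ideal}$. Uhlmann's theorem therefore provides a decoder with
$p_{\rm e}\le\epsilon_n$. For the leakage,
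\[
\Delta^{(n)}\le I(Q;R^nE^n)_\omega
\stackrel{\rm(a)}{\le}I(Q';R^nE^n)_\omega+2\log|Q''|
\stackrel{\rm(b)}{\le}\epsilon_n'+2\log|Q''|,
\]
where $\epsilon_n'$ is exponentially small. Step (a) is the chain rule
with the dimension bound on conditional mutual information. Step (b) uses
\eqref{eq:d2} and the Fannes--Audenaert inequality on $O(n)$ qubits.

For part b) take $x=y=r$. Then $Q''$ is trivial, and the claim follows.

For part a) take $x,y$ from Property~\ref{pr:poly} a). Increase every
$x_i$ and decrease every $y_i$ by $\gamma>0$. The construction now
applies, and
\[
2\log|Q''|\le n(\Lambda(r)+2m\gamma)+2m .
\]
Letting $\gamma$ tend to zero sufficiently slowly with $n$ completes the
proof. \hfill$\square$

\begin{remark}
If $I(A;E|B)=0$, the sink does not need $E$. Indeed, then
$f(S)=H(A_S|A_{S^c}B)$, so the first use of Lemma~\ref{lem:dec} is valid
with $V=RPE$. This covers, for example, an adversary with a memoryless
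quantum observation of classical keys that are known to the sink.
\end{remark}

\section{Proofs of Theorems \ref{th:conv} and \ref{th:plain}}
\label{sec:conv}

Monotonicity of the fidelity under the measurement $\{G,\one-G\}$ gives
\begin{equation}\label{eq:fid}
\sqrt{F(\alpha,\beta)}\le\sqrt{\tr G\alpha}+\sqrt{1-\tr G\beta}.
\end{equation}
Below, $G_{X|Y}$ always denotes the test of Property~\ref{pr:typ} b).

\subsection{Proof of Theorem \ref{th:conv}}

Fix $T\subseteq S$ and put
\[
U=S\setminus T,\qquad D=A_{S^c}B,\qquad \lambda=f(S)-g(T)-r(U).
\]
We show that if $\lambda>0$, then
\begin{equation}\label{eq:goal}
\liminf_{n\to\infty}\tfrac1nI(R^n;C_T|E^n)_\omega\ge(1-\delta)\lambda .
\end{equation}
This suffices. For $T=\emptyset$ the left side is zero, so
$r(S)\ge f(S)$. For general $T$ we have
$\Delta^{(n)}\ge I(R^n;C_T|E^n)_\omega$, which gives
$\ell\ge(1-\delta)\Lambda(r)$.

Fix $0<\gamma<\lambda/4$, let $n$ be large, and put $\eta=1/n$. Let
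$\omega'$ be the state after only the encoders in $S$ have acted and $L_T$
has been discarded. It agrees with $\omega$ on $R^nC_TE^n$. We apply
Lemma~\ref{lem:key} to $\omega'$ and the three systems
\[
R^n,\qquad W=P^nD^nL_UQ_UM_U,\qquad Y=C_TE^n .
\]

\smallskip
\noindent\textit{The Test $G$:}
Run the encoders of $S^c$, then the decoder, and discard $L_{S^c}$ and
all $\hat L_i$ with $i\notin U$. This is a channel $\Psi'$ from
$C_SD^nE^n$ to $A^nB^nE^n\hat L_U$. Let
\[
G_0=\Psi'^{\dagger}\bigl(G_{RP|ABE}\otimes\phi^{L_U\hat L_U}\bigr).
\]
By \eqref{eq:fid}, $\tr G_0\omega'\ge1-\delta-o(1)$. The adjoint
$\Psi'^\dagger$ is unital and positive, and it does not act on
$R^nP^nL_U$. Also $H(RP|ABE)=-H(ABE)$. Hence
\[
\tr_{R^nP^nL_U}G_0\le|L_U|^{-1}2^{n(-H(ABE)+2\gamma)}\one .
\]
Now define
\begin{equation}\label{eq:G}
G=G_{D|E}^{1/2}\,G_0\,G_{D|E}^{1/2}.
\end{equation}
The marginal of $\omega'$ on $D^nE^n$ is $(\rho^{DE})^{\otimes n}$. By the
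gentle measurement lemma,
\begin{equation}\label{eq:acc}
\tr G\omega'\ge1-\delta-o(1).
\end{equation}
Since $G_{D|E}$ does not act on $R^nP^nL_U$, we may trace out these
systems first and $D^n$ afterwards. This gives
\begin{equation}\label{eq:pt}
\tr_{R^nP^nL_UD^n}G\le|L_U|^{-1}2^{n(H(D|E)-H(ABE)+4\gamma)}\one .
\end{equation}

\smallskip
\noindent\textit{The Operator $\tilde\omega$:}
Let $\Pi$ be the projector of Property~\ref{pr:typ} a) for the system
$A_TRE$. Obtain $\tilde\omega$ in the same way as $\omega'$, but starting
from $\Pi\psi^{\otimes n}\Pi$. The gentle measurement lemma gives
$\|\tilde\omega-\omega'\|_1\le\eta$.

After the encoders in $U$ have acted, the operator has the form
$\sum_\mu\xi_\mu\otimes|\mu\rangle\langle\mu|^{M_U}$. Put
$p(\mu)=\tr\xi_\mu$, so that $\sum_\mu p(\mu)\le1$. These encoders do not
touch $A_T^nR^nE^n$. Thus each $\xi_\mu\ge0$ is supported in the range of
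$\Pi\otimes\one$, and $\xi_\mu\le p(\mu)\Pi\otimes\one$. Applying the
encoders in $T$ and discarding $L_T$ preserves operator inequalities. We
obtain $\tilde\omega\le J\otimes\tau$, where $\tau$ is the image of
$\Pi/\tr\Pi$ and
\[
J=(\tr\Pi)\,\one\otimes\sum_\mu p(\mu)|\mu\rangle\langle\mu|^{M_U}.
\]
This is hypothesis (i).

\smallskip
\noindent\textit{Evaluation of the Leakage:}
We have
\begin{align*}
\tr_{R^nW}[J^{1/2}GJ^{1/2}]
&\stackrel{\rm(a)}{\le}\frac{|Q_U|}{|L_U|}\,
 2^{n(H(A_TRE)+H(D|E)-H(ABE)+5\gamma)}\one\\
&\stackrel{\rm(b)}{\le}2^{n(H(R|E)-\lambda+6\gamma)}\one=:a\one .
\end{align*}
Step (a) uses \eqref{eq:pt} and the bound on $\tr\Pi$. Step (b) uses
$r^{(n)}(U)\le r(U)+\gamma$ and the identity
\begin{equation}\label{eq:id}
H(A_TRE)+H(D|E)-H(ABE)=H(R|E)+g(T)-f(S).
\end{equation}
This is hypothesis (ii). Hypothesis (iii) holds with $G'=G_{R|E}$ and
$b=2^{n(H(R|E)+2\gamma)}$. Note that $b\ge|R|^{-n}$ and
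$\log(b/a)=n(\lambda-4\gamma)>0$. Lemma~\ref{lem:key} and \eqref{eq:acc}
yield
\begin{align*}
I(R^n;C_T|E^n)_\omega&=nH(R|E)-H(R^n|Y)_{\omega'}\\
&\ge(1-\delta-o(1))\,n(\lambda-4\gamma)-2n\gamma-\log(3n^2)-6\log|R| .
\end{align*}
Divide by $n$, let $n\to\infty$, and then let $\gamma\to0$. This proves
\eqref{eq:goal}. \hfill$\square$

\subsection{Proof of Theorem \ref{th:plain}}

For the direct statements, use Theorem~\ref{th:direct} a) with large $r$,
or Theorem~\ref{th:direct} b) with Property~\ref{pr:poly} b). Then apply
$\mathcal N^{\otimes n}$ at the sink. This cannot decrease the fidelity.

For the converse, fix $S$ with $\lambda=f(S)-g(S)>0$, and keep the
notation $D$, $\gamma$, $\eta$. Let $\omega'$ be the state of
$R^nD^nC_SE^n$ after the encoders in $S$ have acted. Take $W=D^n$ and
$Y=C_SE^n$. The remaining encoders and the decoder form a channel $\Psi'$
with output $Z^n$. Put $G_0=\Psi'^\dagger(G_{R|Z})$ and define $G$ by
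\eqref{eq:G}. As before, \eqref{eq:acc} holds, and
\[
\tr_{R^nD^n}G\le2^{n(H(R|Z)+H(D|E)+4\gamma)}\one .
\]
Apply Property~\ref{pr:typ} a) to the pair of systems $(D,\,A_SRE)$, and
let the encoders in $S$ act on the resulting operator. This gives
hypothesis (i) with
\[
J=2^{-n(H(D|A_SRE)-2\gamma)}\one .
\]
Sufficiency of $\mathcal N$ implies
\[
H(R|Z)-H(D|A_SRE)=H(A_SRE)-H(ABE).
\]
By \eqref{eq:id} with $T=S$, hypothesis (ii) holds with
$a=2^{n(H(R|E)-\lambda+6\gamma)}$. Take the same $G'$ and $b$ as above.
The same evaluation then gives \eqref{eq:goal} with $T=S$. Maximizing
over $S$ completes the proof. \hfill$\square$

\appendices

\section{Proof of Property \ref{pr:typ}}\label{ap:typ}

Let $\Pi_{XY}$ be the spectral projector of $\sigma^{\otimes n}$ for the
eigenvalues between $2^{-n(H(XY)+\gamma)}$ and $2^{-n(H(XY)-\gamma)}$.
Define $\Pi_Y$ in the same way from $(\sigma^Y)^{\otimes n}$. By
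Hoeffding's inequality, each projector fails with exponentially small
probability. Put
\[
\tilde\sigma=\Pi_Y\Pi_{XY}\sigma^{\otimes n}\Pi_{XY}\Pi_Y,\qquad
G_{X|Y}=\Pi_Y\Pi_{XY}\Pi_Y .
\]
The gentle measurement lemma gives the bounds on
$\|\tilde\sigma-\sigma^{\otimes n}\|_1$ and on
$\tr G_{X|Y}\sigma^{\otimes n}$. The bounds on $\tr\Pi_Y$ and the operator
bound on $\tilde\sigma$ follow from the eigenvalue ranges. Finally,
$\Pi_{XY}\le2^{n(H(XY)+\gamma)}\sigma^{\otimes n}$ gives
\[
\tr_{X^n}G_{X|Y}\le2^{n(H(XY)+\gamma)}\,\Pi_Y(\sigma^Y)^{\otimes n}\Pi_Y
\le2^{n(H(X|Y)+2\gamma)}\one .
\]

\section{Proof of Property \ref{pr:poly}}\label{ap:poly}

By strong subadditivity, $f$ is supermodular and $g$ is submodular. Both
vanish on $\emptyset$. We use two known facts about a submodular function
$h$ with $h(\emptyset)=0$.
\begin{itemize}
\item Frank's sandwich theorem \cite{Frank}: if $h_0\le h$ is
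supermodular and $h_0(\emptyset)=0$, then some $x\in\mathbb R^m$ satisfies
$h_0(S)\le x(S)\le h(S)$ for all $S$.
\item The greedy vector $y_i=h([i])-h([i-1])$ satisfies $y(S)\le h(S)$
for all $S$, with equality at $S=[m]$ \cite{Fuji}.
\end{itemize}
For a vector $r$ define
\[
(h\wedge r)(S)=\min_{T\subseteq S}\,[h(T)+r(S\setminus T)].
\]
This function is submodular. To see this, take minimizers $T_1,T_2$ for
$S_1,S_2$, and use $T_1\cup T_2$ and $T_1\cap T_2$ for $S_1\cup S_2$ and
$S_1\cap S_2$. Any $x$ with $x(S)\le(h\wedge r)(S)$ for all $S$ satisfies
$x\le r$ and $x(S)\le h(S)$ for all $S$.

For part a), let $h(T)=g(T)+\Lambda(r)$ for $T\ne\emptyset$, and
$h(\emptyset)=0$. This is submodular because $\Lambda(r)\ge0$. The
definition of $\Lambda(r)$ and the assumption $r\in\Rsw$ give
$f\le h\wedge r$. Frank's theorem yields $x\in\Rsw$ with $x\le r$ and
$x(T)\le g(T)+\Lambda(r)$ for all $T$. Let $y$ be the greedy vector of
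$g\wedge x$. Then $y\le x$, $y\in\Rkey$, and
\[
x([m])-y([m])=\max_T\,[x(T)-g(T)]\le\Lambda(r).
\]
For part b), apply Frank's theorem to $f(S)+\gamma|S|$ and
$g(S)-\gamma|S|$ with a small $\gamma>0$.

\section{Proof of Lemma \ref{lem:key}}\label{ap:key}

Define two operators on $RY$ by
\[
N=\tr_W[J^{1/2}GJ^{1/2}],\qquad
\Gamma=\frac13\Bigl(\frac Na+\frac{G'}b+\frac{\one}{|R|}\Bigr).
\]
Then $\Gamma>0$ and $\tr_R\Gamma\le\one$. We first claim that
\begin{equation}\label{eq:GT}
H(R|Y)_\omega\le-\tr\omega^{RY}\log\Gamma .
\end{equation}
By continuity it suffices to treat $\omega^Y>0$. The Golden--Thompson
inequality shows that $\exp(\ln\Gamma+\ln\omega^Y)$ has trace at most
$\tr\Gamma\omega^Y\le1$. The relative entropy of $\omega^{RY}$ with
respect to this operator is therefore nonnegative, which is
\eqref{eq:GT}.

Let $\Xi$ be the outcome of measuring the observable $-\log\Gamma$ in the
state $\omega$. The right side of \eqref{eq:GT} is $\mathbb E\Xi$. Put
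$\xi_a=\log(3a/\eta^2)$ and $\xi_b=\log(3b/\eta^2)$.

Let $\Pi$ be the spectral projector for the event $\Xi\le\xi_a$, and let
$\Pi^\perp=\one-\Pi$. Since $N\le3a\Gamma$, we have
$\Pi^\perp N\Pi^\perp\le\eta^2\one$. Hence
\begin{align*}
\sqrt{\tr G\tilde\omega}
&\stackrel{\rm(a)}{\le}\sqrt{\tr\Pi\tilde\omega}
 +\sqrt{\tr G\,\Pi^\perp\tilde\omega\Pi^\perp}\\
&\stackrel{\rm(b)}{\le}\sqrt{\tr\Pi\tilde\omega}
 +\sqrt{\tr N\,\Pi^\perp\tau\Pi^\perp}
 \le\sqrt{\tr\Pi\tilde\omega}+\eta .
\end{align*}
Step (a) is the triangle inequality for
$\|G^{1/2}(\Pi+\Pi^\perp)\tilde\omega^{1/2}\|_2$, together with
$G\le\one$. Step (b) uses (i) and the fact that $\Pi$ does not act on
$W$. It follows that $\tr\Pi\tilde\omega\ge\tr G\tilde\omega-2\eta$.
Replacing $\tilde\omega$ by $\omega$ on both sides gives
\begin{equation}\label{eq:t1}
\Pr\{\Xi\le\xi_a\}\ge\tr G\omega-4\eta .
\end{equation}
The same triangle inequality, applied to $G'\le3b\Gamma$ and
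$\omega^{RY}$, gives
\begin{equation}\label{eq:t2}
\Pr\{\Xi\le\xi_b\}\ge\tr G'\omega-2\eta\ge1-3\eta .
\end{equation}
We always have $\Xi\le\log(3|R|)\le\xi_b+2\log|R|$, because $b\ge1/|R|$
and $\eta\le1$. Therefore
\[
\mathbb E\Xi\le\xi_b-(\xi_b-\xi_a)\Pr\{\Xi\le\xi_a\}
+2\log|R|\,\Pr\{\Xi>\xi_b\}.
\]
Inserting \eqref{eq:t1} and \eqref{eq:t2} proves the lemma.

\section{Proof of Lemma \ref{lem:dec}}\label{ap:dec}

Write $d_i=|O_i|$ and $e_i=|O_i'|$. Define
\[
\mathcal T_i(\xi)=\tr_{O_i'}U_i\xi U_i^\dagger,\qquad
\Theta_i(\xi)=\mathcal T_i(\xi)-(\tr\xi)\,\pi^{O_i},\qquad
\Theta_S=\bigotimes_{i\in S}\Theta_i .
\]
Expanding $\bigotimes_i\mathcal T_i$ gives
\begin{equation}\label{eq:exp}
\|\sigma_n-\pi^O\otimes(\sigma^V)^{\otimes n}\|_1
\le\sum_{S\ne\emptyset}
\bigl\|\Theta_S\bigl((\sigma^{A_SV})^{\otimes n}\bigr)\bigr\|_1 .
\end{equation}

Regard $\Theta_i$ as a linear map for the Hilbert--Schmidt inner product.
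It annihilates $\one$ and equals $\mathcal T_i$ on traceless operators.
Unitary conjugation acts irreducibly on the traceless operators. By
Schur's lemma, $\mathbb E\,\Theta_i^\dagger\Theta_i$ is a multiple $c_i$
of the projection onto them. We have
$\mathcal T_i\mathcal T_i^\dagger=e_i\,{\rm id}$ and
$\|\mathcal T_i(\one/\sqrt{d_ie_i})\|_2^2=e_i$. Taking traces gives
\[
c_i=\frac{e_i(d_i^2-1)}{d_i^2e_i^2-1}\le\frac1{e_i}.
\]
By independence of the unitaries, every operator $\xi$ on the systems in
$S$ and $V^n$ satisfies
\begin{equation}\label{eq:two}
\mathbb E\|\Theta_S(\xi)\|_2^2\le\|\xi\|_2^2\prod_{i\in S}e_i^{-1}.
\end{equation}

For each $S$ separately, take $\tilde\sigma$ and $\Pi_V$ from
Property~\ref{pr:typ} a) for the pair $(A_S,V)$. The map $\Theta_S$ is a
signed sum of $2^{|S|}$ channels. Replacing the argument in
\eqref{eq:exp} by $\tilde\sigma$ thus changes that term by at most
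$2^{|S|}\|\tilde\sigma-(\sigma^{A_SV})^{\otimes n}\|_1$, which is
exponentially small. The operator $\Theta_S(\tilde\sigma)$ has rank at
most $(\tr\Pi_V)\prod_{i\in S}d_i$, and
$\|\tilde\sigma\|_2^2\le2^{-n(H(A_SV)_\sigma-\gamma)}$. By the
Cauchy--Schwarz inequality and \eqref{eq:two},
\[
\bigl(\mathbb E\|\Theta_S(\tilde\sigma)\|_1\bigr)^2
\le2^{-n(H(A_S|V)_\sigma-2\gamma)}\prod_{i\in S}\frac{d_i}{e_i}
\le2^{-n\gamma}.
\]
Summing over the $2^m-1$ nonempty sets proves the lemma.

\end{document}
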